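# Sharp converse to the entanglement bound for neural quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feed-forward neural quantum state (NQS) with $k$ nonlinearities depends on its $n$ spins through $\mu\le k+1$ affine features. Paul showed that, under an analyticity assumption on this dependence, every subregion has entropy $O(\mu\log n)$. We determine how far the resulting lower bound on $\mu$ can be improved. Under the same assumption, we exhibit a state with entropy at most $(\frac12+o(1))\log n$ across every cut that needs $n/\mathrm{polylog}\,n$ features for constant fidelity, in any product basis. Conversely, every qubit state with entropy at most $S$ across every cut has, in a suitable product basis, an NQS of infidelity at most $\varepsilon$ that satisfies the assumption and whose size depends only on $S$ and $\varepsilon$. The two results match: for fixed $\varepsilon$ and large $S$, the worst-case number of features is $e^{2S/\varepsilon}$, up to a factor polynomial in $S$.

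***Introduction.*** A variational family is well understood when one knows both which states it excludes and which it contains. For matrix product states, entanglement answers both questions. The bond dimension caps the entropy, and small Schmidt ranks, or small Rényi entropies of index below one, guarantee an efficient approximation [1].

For neural quantum states [2], Paul [3] gave an answer to the first question. The amplitudes of a network with $k$ scalar nonlinearities are a function of $\mu\le k+1$ collective variables. If this function is suitably analytic, then $S_A=O(\mu\log n)$ for all $2^n$ subregions $A$. A state with entropy $S$ across some cut therefore needs $\mu\gtrsim S/\log n$. Paul asked for constraints based on quantities other than entanglement.

In this Letter we show that such constraints can be exponentially stronger, and we find the exact exponent. An explicit two-magnon construction with entropy at most $S$ across every cut needs about $e^{2S/\varepsilon}$ features to reach infidelity $\varepsilon$. No qubit state needs substantially more, however large $n$ is. Both statements assume analyticity and allow on-site changes of basis. In particular, no constraint invariant under such changes can exclude a family of bounded entanglement from approximation by NQS with $O(1)$ nonlinearities.

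***Setup.*** We consider $n$ qubits and use natural logarithms. For a unit vector $\psi$, let

$$S_{\max}(\psi)=\max_A S_A(\psi),\qquad \bar S(\psi)=2^{-n}\sum_{A\subseteq[n]}S_A(\psi)\le S_{\max}(\psi).$$

The fidelity of a nonzero vector $\Phi$ with $\psi$ is $|\langle\psi|\Phi\rangle|^2/\|\Phi\|^2$. A *product basis* is a choice of orthonormal basis $|s_i=\pm1\rangle$ on each site.

Networks are directed acyclic graphs as in Ref. [3], with real weights and affine outputs for the real and imaginary parts of the amplitude. The feature reduction lemma of Ref. [3] gives

$$\Phi(\boldsymbol s)=\mathcal G\big(t_1(\boldsymbol s),\dots,t_\mu(\boldsymbol s)\big),\qquad \mu\le k+1,\tag{1}$$

with real affine features $t_j$, which we rescale so that $|t_j|\le1$.

Let $B(a)$ be the Bernstein ellipse with semi-axes $\cosh a$ and $\sinh a$. For $K\ge1$, call the representation (1) **$K$-regular** if $\mathcal G$ is holomorphic on $B(1/K)^\mu$ and satisfies $|\mathcal G|\le e^K\|\Phi\|$ there. The hypothesis of Paul's formal theorem is $K=O(1)$. Some such condition is unavoidable, since the single feature $\sum_i2^{-i}s_i$ determines $\boldsymbol s$.

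***Bound beyond entanglement.*** Our first result concerns states for which the entanglement bound gives only $\mu=\Omega(1)$.

**Theorem 1.** *(Lower bound)* Let $N$ be a sufficiently large power of two and let $0<w\le1$. There is an explicit state $\psi_w$ on $n=N+O(\log\log N)$ qubits such that:

1. $S_{\max}(\psi_w)\le\frac w2\log N+O(\log\log N)$.
2. In every product basis, every $K$-regular NQS with $\log K\le(\log N)^2$ and $\mu\le N/(\log N)^8$ has fidelity at most $1-w+O(1/\log N)$ with $\psi_w$.

The implied constants are absolute.

A fraction $w$ of the state consists of two magnons whose pair wavefunction is a Hadamard matrix. No cut separates them much more than half of the time, which explains the factor $\frac12$. When they are separated, the spins on one side steer the other magnon through exponentially many directions. A few collective variables cannot follow this.

***Converse bound.*** Our main result shows that this example is extremal.

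**Theorem 2.** *(Converse)* There is an absolute constant $C$ with the following property. Let $S\ge1$ and $0<\varepsilon<1$, and let $\psi$ be a state on any number of qubits with $\bar S(\psi)\le S$. In some product basis there is a $K$-regular NQS of fidelity at least $1-\varepsilon$ with $\psi$, such that

$$\mu,K\le(2S/\varepsilon)^C\,e^{2S/\varepsilon},\qquad k\le(2S/\varepsilon)^C\,e^{4S/\varepsilon}.\tag{2}$$

It has depth $O(\log(2S/\varepsilon))$. Its first layer uses $\exp$ and $\cos$, and all later neurons are squares.

Only the *average* von Neumann entropy enters. As in Paul's formal theorem, regularity is a condition on $\mathcal G$: the $\ell_1$ norms of the first-layer weights may grow with $n$ before rescaling. The bounds on $\mu$ and $k$ also hold in any prescribed product basis, but we do not then bound $K$.

**Corollary 3.** *(Sharp exponent)* Fix $0<\varepsilon<1$. For all large $S$ there is a state with $S_{\max}\le S$ for which every $e^{S^2}$-regular NQS of fidelity at least $1-\varepsilon$, in any product basis, has

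$$\mu\ge S^{-O_\varepsilon(1)}\,e^{2S/\varepsilon}.$$

*Proof.* In Theorem 1 take $w=\varepsilon+C'/\log N$, with $C'$ large enough that the fidelity bound is below $1-\varepsilon$. Let $N$ be the largest power of two for which the entropy bound is at most $S$. Then $\log N=2S/\varepsilon-O_\varepsilon(\log S)\ge S$, and $\mu>N/(\log N)^8$. ∎

To prove Theorem 2, we distribute the spins at random among $\mathrm{poly}(S/\varepsilon)$ leaves of a random binary tree and truncate the state along the tree. Every truncation error is charged to the entropy of one cut, the one at the root. That cut is still random when an error is made, so on average it sees at least half of the error's entropy. This gives the exponent $2S/\varepsilon$.

We then show that measuring half of the spins leaves the other half with only $O(S)$ excitations above a product state, on average. Two excitations rarely share a leaf, and a leaf state with at most one excitation can be described by $O(1)$ features. Full proofs are in the Supplemental Material.

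***Outlook.*** The earlier constructions closest to Theorem 2 grow with system size. This applies to the conversion of tensor networks into neural networks [4], and to the networks of width $n^{O(\omega)}$ for states of Walshness $\omega$ [5]. For polynomial decoders across one cut, Ref. [6] places the latent dimension between a bound set by the Schmidt rank and one set by the Hilbert space dimension. Size-independent statements are known for states that are nearly unentangled across a random cut [7], and in the algebraic theory of bounded-rank tensors [8].

Obstructions other than entanglement have also been found. Walsh complexity gives lower bounds on depth [5, 9]. Ref. [10] uses an index-function state to separate entanglement from memory in autoregressive models, and Koiran [11] used the corresponding Boolean function against sigmoidal circuits. Theorem 1 follows the same counting idea, but it covers all product bases and attains the optimal exponent.

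The proof of Theorem 2 borrows several ideas: decorrelation by measurement [12], leaves-to-root truncation [13], column sampling [14], and the factor $\frac12$ for random cuts of symmetric submodular functions [15]. Spectral truncation of blocks of sites also appears in product-state testing [16].

Our result is sharp for $\mu$, the parameter in Paul's theorem. For the number of nonlinearities it places the worst case between $e^{2S/\varepsilon}$ and $e^{4S/\varepsilon}$, up to polynomial factors. Closing this gap remains open, as does finding the network efficiently.

# Supplemental Material

## I. Overview

**Lower bound.** Section II constructs $\psi_w$ and proves Theorem 1.

**Two reductions.** Section III approximates a state by a tree with few leaves. Section IV shows that the leaves are nearly mixtures of one-magnon states.

**Converse bound.** Section V combines these reductions to prove Theorem 2.

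**Other lemmas.** Section VI collects the approximation, counting and sampling lemmas.

We use standard facts about entropy and fidelity [17]. These include weak monotonicity, $S_G+S_{G'}\ge S_{G\setminus G'}+S_{G'\setminus G}$, and the fact that a measurement on one side of a cut cannot increase the average entanglement entropy across it.

## II. Proof of the lower bound

Let $J$ be the $N\times N$ Sylvester–Hadamard matrix. It is symmetric, has entries $\pm1$, and has operator norm $\sqrt N$. Let $T=2^f-1$ be the least integer of this form with $T\ge(\log N)^2$.

For $a=1,\dots,T$, let $|0_a\rangle,|1_a\rangle$ be the eigenbasis of $\cos(\pi a/T)Z+\sin(\pi a/T)X$. Write $|i;a\rangle$ and $|ij;a\rangle$ for product states with the listed sites in $|1_a\rangle$ and the others in $|0_a\rangle$. On $N$ data qubits and $f$ flag qubits, define

$$|J_a\rangle=\binom N2^{-1/2}\sum_{i<j}J_{ij}|ij;a\rangle,\qquad|\Theta\rangle=\frac1{\sqrt T}\sum_{a=1}^T|J_a\rangle|a\rangle,$$

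$$|\psi_w\rangle=\sqrt{1-w}\,|0\rangle^{\otimes N}|0\rangle+\sqrt w\,|\Theta\rangle .$$

**Step 1: entropy.** For a set $A$ of data qubits, the reduced state of $J_a$ is block diagonal in the number of magnons in $A$. The blocks with zero and two magnons have rank at most one. The remaining block has rank at most $N$ and weight

$$|A|(N-|A|)\Big/\binom N2\le \frac N{2(N-1)}.$$

Hence $S_A(J_a)\le\frac12\log N+2$.

The reduced state of $\psi_w$ on $A$ is a mixture over $2^f$ flag values. Mixing adds at most $f\log2$ to the entropy, and so does including flag qubits in $A$. Therefore

$$S_{\max}(\psi_w)\le\tfrac w2\log N+2+2f\log2,$$

which is the first claim.

**Step 2: reduction to one cut.** Fix a product basis. Suppose for now that the amplitudes of $\Phi$ are a polynomial of total degree at most $D$ in $\mu$ features, where $D\ge1$ and $1\le\mu\le N$. We will prove

$$|\langle\Theta|\Phi\rangle|\le\Big[\sqrt{2/T}+O\Big(T\sqrt{\mu\log(DN)/N}\Big)\Big]\|\Phi\|.\tag{3}$$

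Call a site *bad for $a$* if its basis axis, viewed as a line through the Bloch sphere, makes an angle less than $\pi/(2T)$ with the axis of $|0_a\rangle$. Each site is bad for at most one $a$. At a good site,

$$|\langle\pm|0_a\rangle|\ge\sin\frac{\pi}{4T}\ge\frac1{2T}.$$

Delete from each $J_a$ the terms with a magnon on a bad site. Each pair is deleted for at most two values of $a$, so $\Theta$ changes by at most $\sqrt{2/T}$ in norm.

For a set $U$ of good sites, let $J_a^U$ be the sum of the surviving terms with exactly one magnon in $U$. The surviving part of $J_a$ equals $2\,\mathbb E_UJ_a^U$ for uniformly random $U$. Put $\Phi_a=\langle a|\Phi\rangle$. Since $\sum_a\|\Phi_a\|\le\sqrt T\|\Phi\|$, it suffices to prove

$$|\langle J_a^U|\Phi_a\rangle|^2=O\big(T^2\mu\log(DN)/N\big)\,\|\Phi_a\|^2\tag{4}$$

for every $a$ and $U$.

**Step 3: counting directions.** Write $J_a^U=\sum_{i\in U}|i;a\rangle\otimes|\beta_i\rangle$, where

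$$|\beta_i\rangle=\binom N2^{-1/2}\sum_{j\notin U,\ j\text{ good}}J_{ij}|j;a\rangle .$$

For a configuration $u$ on $U$, put $g_i(u)=(\langle u|\otimes\langle\beta_i|)\Phi_a$. Submatrices of $J$ have norm at most $\sqrt N$, so

$$\sum_u\|g(u)\|^2\le\frac2{N-1}\|\Phi_a\|^2.$$

Split the feature vector as $x(u)+y(v)$, where $v$ lists all remaining spins, including the flags. Each $g_i(u)$ is a fixed linear combination of the amplitudes $\Phi(u,v)$. Hence $g_i(u)=G_i(x(u))$ for a polynomial $G_i$ of degree at most $D$ on $\mathbb R^\mu$.

Let

$$\phi(u)=\prod_{i\in U}\langle0_a|u_i\rangle,\qquad z_i=\frac{\langle1_a|u_i\rangle}{\langle0_a|u_i\rangle}.$$

Under the distribution $|\phi(u)|^2$, the $z_i$ are independent, have mean zero, and satisfy $|z_i|\le2T$. Moreover $\langle J_a^U|\Phi_a\rangle=\sum_u\phi(u)\,z\cdot g(u)$. Put $\hat g=g/\|g\|$, with $\hat g=0$ when $g=0$. Cauchy–Schwarz gives

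$$|\langle J_a^U|\Phi_a\rangle|^2\le\frac{2\|\Phi_a\|^2}{N-1}\;\mathbb E\,|z\cdot\hat g(u)|^2.\tag{5}$$

Round the real and imaginary parts of $\hat g(u)$ toward zero, to multiples of $1/N$. This changes $z\cdot\hat g$ by at most $3T$. The rounded vector is determined by the signs of the polynomials

$$x_0\operatorname{Re}G_i(x)-l/N,\qquad x_0\operatorname{Im}G_i(x)-l/N\qquad(l=-N,\dots,N)$$

at some point $(x_0,x)\in\mathbb R^{\mu+1}$. By Lemma 8, the set $\mathcal R$ of rounded vectors has $\log|\mathcal R|=O(\mu\log(DN))$.

Each $e\in\mathcal R$ has norm at most one. Hoeffding's inequality gives $\Pr(|z\cdot e|^2\ge t)\le4\exp(-t/16T^2)$. Taking a union bound and integrating,

$$\mathbb E\max_{e\in\mathcal R}|z\cdot e|^2\le16T^2\big(1+\log(4|\mathcal R|)\big).$$

Together with (5), this proves (4) and hence (3).

**Step 4: regular networks.** Let $\Phi$ be a normalized NQS as in the theorem. By Lemma 7, it is within $1/n$ of a polynomial in its features with $\log D=O((\log N)^2)$. Since $T=\Theta((\log N)^2)$ and $\mu\le N/(\log N)^8$, Eq. (3) gives $|\langle\Theta|\Phi\rangle|=O(1/\log N)$. Thus

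$$|\langle\psi_w|\Phi\rangle|\le\sqrt{1-w}+O(1/\log N),$$

which proves the second claim. ∎

## III. Tree truncation lemma

Let $m\ge2$ be a power of two. Assign each spin independently and uniformly to one of $m$ labelled *leaves*, which may be empty. Pair the leaves by a uniformly random perfect matching, pair the resulting blocks in the same way, and continue until two blocks remain. Call them $H$ and $H'$, in random order.

The set $H$ is a uniformly random set of spins. Given the matchings and $H$, its spins are distributed independently and uniformly among its $m/2$ leaves.

**Lemma 4.** *(Tree truncation)* Let $\delta>0$ and $r>2m/\delta$. For each realization of the tree one can choose projectors $P_v$ of rank at most $r$ on its blocks, with $P_v\le P_{v_1}\otimes P_{v_2}$ whenever $v$ is formed from $v_1,v_2$, so that $\xi=(P_H\otimes P_{H'})\psi$ satisfies

$$\mathbb E\big(1-\|\xi\|^2\big)\le\delta+\frac{2\bar S(\psi)}{\log(r\delta/2m)}.$$

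*Proof.* Process the blocks level by level, starting from the leaves. Within a level, order them by their smallest leaf label. Start with $\zeta=\psi$. At block $v$, let $P_v$ be the spectral projector of $\operatorname{Tr}_{\bar v}|\zeta\rangle\langle\zeta|$ for eigenvalues at least $1/r$. Write

$$(1-P_v)\zeta=\sqrt{p_v}\,\eta_v,\qquad\|\eta_v\|=1,$$

and replace $\zeta$ by $P_v\zeta$ without normalizing. Terms with $p_v=0$ are omitted below.

The rank of $P_v$ is at most $r$. All projectors applied between $P_{v_1}$ and $P_v$ act outside $v_1$, and likewise for $v_2$. So when $v$ is reached, $\zeta$ is fixed by $P_{v_1}\otimes P_{v_2}$. This gives the nesting. The final vector is therefore $\xi$, and $1-\|\xi\|^2=\sum_vp_v$.

For a fixed tree, the procedure is a sequence of projective measurements that stops at the first failure. Each acts within $H$ or within $H'$. Hence

$$\sum_vp_vS_H(\eta_v)\le S_H(\psi).\tag{6}$$

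Condition on the tree up to some level, and let $v$ be a block of that level. Then $p_v$ and $\eta_v$ are determined, while $H|H'$ is a uniformly random division of that level's blocks into two equal groups. Let $G$ be the group containing $v$. Form $G'$ from $G$ by exchanging $v$ with a random block of the other group. Then $G'$ has the same distribution as the complement of $G$. Purity and weak monotonicity give, for the conditional expectations,

$$2\,\mathbb E\,S_H(\eta_v)=\mathbb E\,[S_G(\eta_v)+S_{G'}(\eta_v)]\ge S_v(\eta_v).$$

The reduced state of $\eta_v$ on $v$ has all eigenvalues below $1/(rp_v)$. So $S_v(\eta_v)\ge\log_+(rp_v)$, where $\log_+=\max(\log,0)$. Averaging (6) now gives

$$\mathbb E\sum_vp_v\log_+(rp_v)\le2\bar S(\psi).$$

There are fewer than $2m$ blocks. Those with $p_v<\delta/2m$ contribute at most $\delta$ to $\sum_vp_v$. For the others, $\log_+(rp_v)\ge\log(r\delta/2m)$. ∎

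## IV. Magnon reduction lemma

Let $\lambda_i(\psi)\le\frac12$ be the smaller eigenvalue of the reduced state of spin $i$. Take a Schmidt decomposition

$$\psi=\sqrt{1-\lambda_i}\,|0\rangle|\alpha\rangle+\sqrt{\lambda_i}\,|1\rangle|\beta\rangle,$$

resolving ambiguities by any fixed rule. To *probe* spin $i$ means to measure a uniformly random one of $X,Y,Z$, defined relative to this Schmidt basis, and then remove the spin.

**Lemma 5.** If $\psi'$ results from probing spin $i$, then $\mathbb E\,\bar S(\psi')\le\bar S(\psi)-\lambda_i/9$.

*Proof.* Write $\lambda=\lambda_i$. The case $\lambda=0$ is immediate. Otherwise, split the other spins uniformly at random into $A$ and $B$. By purity, $\bar S(\psi)=\mathbb E S_A=\mathbb E S_B$.

Suppose that measuring $O\in\{X,Y,Z\}$ gives conditional states $\rho_A^x$ with probabilities $p_x$. By Pinsker's inequality, the average entropy of $A$ drops by

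$$I_O(A)=\sum_xp_xD(\rho_A^x\|\rho_A)\ge\tfrac12\sum_xp_x\|\rho_A^x-\rho_A\|_1^2 .$$

Let $d$ and $F$ be the trace distance and root fidelity between the reductions of $\alpha$ and $\beta$ to $A$. For $O=Z$ the bound reads

$$I_Z(A)\ge2\lambda(1-\lambda)d^2.$$

Let $E=\operatorname{Tr}_A|\alpha\rangle\langle\beta|$, an operator on $B$. Uhlmann's theorem gives $\|E\|_1=F$. Measuring $X$ shifts $\rho_B$ by $\pm\sqrt{\lambda(1-\lambda)}\,(E+E^\dagger)$, and measuring $Y$ shifts it by $\pm i\sqrt{\lambda(1-\lambda)}\,(E-E^\dagger)$. Therefore

$$I_X(B)+I_Y(B)\ge\tfrac12\lambda(1-\lambda)\big(\|E+E^\dagger\|_1^2+\|E-E^\dagger\|_1^2\big)\ge\lambda(1-\lambda)F^2 .$$

The Fuchs–van de Graaf inequality $d+F\ge1$ implies $2d^2+F^2\ge\frac23$. Since $A$ and $B$ have the same distribution, the expected drop in $\bar S$ is

$$\tfrac13\,\mathbb E\,[I_Z(A)+I_X(B)+I_Y(B)]\ge\tfrac29\lambda(1-\lambda)\ge\lambda/9.\qquad∎$$

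A *one-magnon vector* on a set of spins is a vector of norm at most one of the form

$$\Big(c_0+\sum_ic_i\sigma_i^+\Big)|0\cdots0\rangle,\qquad\sigma^+=|1\rangle\langle0|.$$

The product basis may depend on the vector.

**Lemma 6.** *(Magnon reduction)* For the random tree of Section III there is a random vector $\psi^H$, of norm at most one, whose reduced operator on each leaf of $H$ is a convex combination of operators $|\phi\rangle\langle\phi|$ with $\phi$ a one-magnon vector, and

$$\mathbb E\|\psi-\psi^H\|^2\le9\bar S(\psi)/\sqrt m.$$

The same holds for $H'$.

*Proof.* First probe the spins in a uniformly random order $\pi$. Let $\psi_t$ be the state after $t$ probes. For $0\le t<n$, put

$$e_t=\mathbb E\lambda_{\pi(t+1)}(\psi_t)=\mathbb E\lambda_{\pi(n)}(\psi_t),$$

where the equality holds by symmetry. Measuring other spins preserves the average reduced state of spin $\pi(n)$, and the least eigenvalue is concave. Hence $e_t$ is nonincreasing. Summing Lemma 5 over the first $t+1$ probes gives $e_t\le9\bar S(\psi)/(t+1)$.

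Now probe exactly the spins of $H'$, in random order, leaving a state $\chi$ on $H$. This has the same law as stopping the previous process at an independent time $t\sim\mathrm{Bin}(n,\frac12)$. Thus

$$\mathbb E\sum_{i\in H}\lambda_i(\chi)\le9\bar S(\psi)\,2^{-n}\sum_{t<n}\binom nt\frac{n-t}{t+1}\le9\bar S(\psi),\tag{7}$$

because the summand equals $\binom n{t+1}$.

Once the order and the list of labels $X,Y,Z$ are fixed, this adaptive procedure measures $H'$ in an orthonormal basis $\{|b\rangle\}$. Write $\psi=\sum_b\sqrt{q_b}\,\chi_b\otimes|b\rangle$.

For each $b$, call a spin of $H$ *excited* if it is in the eigenvector for the smaller eigenvalue of its reduced state in $\chi_b$. The number $\nu$ of excited spins has mean $\sum_i\lambda_i(\chi_b)$ in the state $\chi_b$. Let $\Pi_b$ project onto configurations with at most one excited spin per leaf, and set

$$\psi^H=\sum_b\sqrt{q_b}\,\Pi_b\chi_b\otimes|b\rangle .$$

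The $|b\rangle$ are orthogonal, and the reduction of $\Pi_b\chi_b$ to a leaf is supported on vectors with at most one excitation. This gives the required form of the reduced operators.

The probes do not depend on how $H$ is divided into leaves. Any $\nu$ given spins therefore have two in a common leaf with probability at most $\min(1,\nu^2/m)\le\nu/\sqrt m$. The error bound follows from (7). ∎

## V. Proof of the converse bound

Set $\delta=\varepsilon^2/(18S)$, and let $m$ be the least power of two with $m\ge(6/\delta)^4S^2$. Put

$$r=\Big\lceil\frac{2m}\delta\,e^{2S/\varepsilon+2}\Big\rceil,\qquad\theta=\frac\delta{3m},\qquad M=\lceil r/\theta^4\rceil .$$

Both $r$ and $M$ are at most $(2S/\varepsilon)^{O(1)}e^{2S/\varepsilon}$.

**Step 1: combining the reductions.** Apply Lemmas 4 and 6 to the same random tree. Lemma 4 gives

$$\mathbb E\big(1-\|\xi\|^2\big)\le\delta+\frac{\varepsilon S}{S+\varepsilon}\le\varepsilon-8\delta.$$

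For each leaf $j$ of $H$, apply Lemma 9 to the reduced operator of $\psi^H$ on $j$. This gives a matrix $Y_j$ whose $M$ columns are one-magnon vectors, and a projector $Q_j$ with

$$\|P_j(1-Q_j)\psi^H\|\le3\theta.$$

Do the same in $H'$. Let $Q_H$ and $Q_{H'}$ be the products of the $Q_j$ over the two halves.

Suppose that $\|\zeta\|\le1$ and $P_j\zeta=\zeta$ for every leaf $j$ of $H$. Expanding $1-Q_H=\sum_j\big(\prod_{l<j}Q_l\big)(1-Q_j)$ over these leaves gives

$$|\langle\zeta|(1-Q_H)|\psi\rangle|\le\|\psi-\psi^H\|+\tfrac32m\theta .$$

Use this with $\zeta=\xi$, and its analogue for $H'$ with $\zeta=Q_H\xi$. Since $1-Q_HQ_{H'}=(1-Q_H)+Q_H(1-Q_{H'})$, the vector $\Phi_0=Q_HQ_{H'}\xi$ satisfies

$$|\langle\xi-\Phi_0|\psi\rangle|\le\Delta:=\|\psi-\psi^H\|+\|\psi-\psi^{H'}\|+\delta .$$

By Lemma 6, $\mathbb E\Delta\le6\sqrt S\,m^{-1/4}+\delta\le2\delta$. Also $\langle\xi|\psi\rangle=\|\xi\|^2$ and $\|\Phi_0\|\le\|\xi\|$, so

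$$\|\psi-\Phi_0\|^2\le1-\|\xi\|^2+2\Delta .$$

We can therefore fix a realization with $\|\psi-\Phi_0\|^2\le\varepsilon-4\delta$.

**Step 2: replacing magnons by product states.** Put $\tau=\delta/(2m\sqrt M)$. Replace each column $\phi=(c_0+\sum_ic_i\sigma_i^+)|0\cdots0\rangle$ of $Y_j$ by

$$\phi'=(c_0-\tau^{-1})|0\cdots0\rangle+\tau^{-1}\bigotimes_i\big(|0\rangle+\tau c_i|1\rangle\big),$$

and call the resulting matrix $Y_j'$. Then

$$\|\phi'-\phi\|^2\le\tau^{-2}(e^{\tau^2}-1-\tau^2)\le\tau^2.$$

Each $\phi'$ is a combination of two unit product states, with coefficients of total modulus at most $4/\tau$.

Lemma 9 gives $Q_j=Y_jV_j$ with $\|V_j\|\le1$. Put $Q_j'=Y_j'V_j$, so that $\|Q_j'-Q_j\|\le\delta/2m$. Define

$$\Phi=\Big(\bigotimes_jQ_j'\Big)\xi .$$

Then $\|\Phi-\Phi_0\|\le(1+\delta/2m)^m-1\le\delta$, and hence $\|\psi-\Phi\|^2\le\varepsilon-\delta$. It follows that the fidelity exceeds $1-\varepsilon$ and that $\|\Phi\|\ge\delta/2$.

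**Step 3: basis and features.** Each leaf uses $2M$ product states, so each site carries $2M$ single-qubit unit vectors. In a Haar-random basis, the squared overlap of a fixed unit vector with $|+\rangle$ is uniform on $[0,1]$. By a union bound, each site has a basis in which all these vectors have both squared overlaps at least $\gamma=1/(8M)$. Choose these bases.

On a leaf with $\ell$ spins, each of our product states now has amplitudes

$$\exp(c+\boldsymbol u\cdot\boldsymbol s+i\,\boldsymbol v\cdot\boldsymbol s),\qquad|u_i|,|v_i|\le L:=\log(8M),$$

with $\boldsymbol u,\boldsymbol v$ real. These amplitudes have modulus at most $e^{-\gamma\ell/2}$.

Introduce the features $t=\boldsymbol u\cdot\boldsymbol s/\|\boldsymbol u\|_1$ and $t'=\boldsymbol v\cdot\boldsymbol s/\|\boldsymbol v\|_1$, taken as zero if the denominator vanishes. The amplitude becomes

$$g(t,t')=\exp\big(c+\|\boldsymbol u\|_1t+i\|\boldsymbol v\|_1t'\big).$$

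In total there are $\mu\le4mM$ features.

The maximum of $|g|$ on $[-1,1]^2$ is attained by a spin configuration. For $a\le1$, points of $B(a)$ have real part at most $1+a$ and imaginary part at most $2a$ in modulus. Taking $a=\gamma/(6L)$, we obtain

$$|g|\le\exp(-\gamma\ell/2+3aL\ell)=1\quad\text{on }B(a)^2.$$

Expand $\xi$ in orthonormal bases of the ranges of the leaf projectors $P_j$. There are at most $r^m$ coefficients, each of modulus at most one. The operator $Q_j'$ maps each basis vector to a combination of product states whose coefficients have total modulus at most $4\sqrt M/\tau=8mM/\delta$. Thus $\Phi$ has the form (1), with $\mathcal G$ entire and

$$|\mathcal G|\le(8rmM/\delta)^m\quad\text{on }B(a)^\mu.$$

The logarithm of this bound is $(2S/\varepsilon)^{O(1)}$, and $1/a=48M\log(8M)$. Since $\|\Phi\|\ge\delta/2$, this proves the bounds on $\mu$ and $K$ in (2).

**Step 4: the network.** Real multiplication costs two squares, by $4xy=(x+y)^2-(x-y)^2$. The real and imaginary parts of each $g$ therefore cost one exponential, two cosines and four squares. The images under $Q_j'$ of the leaf basis vectors are linear combinations of these outputs.

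By the nesting in Lemma 4, each basis vector of the range of $P_v$ is a linear combination of at most $r^2$ tensor products of basis vectors of its two children. The same is true of $\xi$ at the root. Applying the $Q_j'$ preserves these relations. So the amplitudes can be computed level by level, with at most $r^2$ complex multiplications per block.

The network has depth at most $\log_2m+2$ and $k=O(mM+mr^2)$ nonlinearities. This completes the proof of Theorem 2.

For a prescribed product basis, perturb the finitely many product states so that none of their amplitudes vanishes. The fidelity bound in Step 2 is strict, so it survives a small enough perturbation, and the counts of $\mu$ and $k$ are unchanged. ∎

## VI. Other lemmas

**Lemma 7.** A normalized $K$-regular NQS with $\mu$ features is within distance $1/n$ of a vector whose amplitudes are a polynomial in those features of total degree at most $D=\lceil2K(K+\mu\log(6K)+2n)\rceil$.

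*Proof.* A function that is holomorphic and bounded by $G_0$ on $B(a)^\mu$ has Chebyshev coefficients satisfying $|c_{\boldsymbol l}|\le2^\mu G_0e^{-a|\boldsymbol l|_1}$. This multivariable Bernstein estimate is proved in the Supplemental Material of Ref. [3]. Truncation at total degree $D$ therefore changes each amplitude by at most

$$2^\mu e^Ke^{-D/2K}\big(1-e^{-1/2K}\big)^{-\mu}\le e^K(6K)^\mu e^{-D/2K}\le e^{-2n}.$$

The change in the vector is at most $2^{n/2}e^{-2n}\le1/n$. ∎

**Lemma 8.** *(Warren; see Ref. [18])* A list of $p$ real polynomials of degree at most $d\ge1$ in $q\le p$ variables has at most $(8edp/q)^q$ sign patterns in $\{-,0,+\}^p$.

**Lemma 9.** Let $\rho=\sum_\alpha q_\alpha|\phi_\alpha\rangle\langle\phi_\alpha|$ be a finite convex combination with $\|\phi_\alpha\|\le1$. Let $r,\theta>0$, and let $M\ge r/\theta^4$ be an integer. There is a matrix $Y$ with $M$ columns chosen from the $\phi_\alpha$, and an orthogonal projector $Q=YV$ with $\|V\|\le1$, such that

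$$\operatorname{Tr}\big[P(1-Q)\rho(1-Q)\big]\le9\theta^2$$

for every projector $P$ of rank at most $r$.

*Proof.* Discard terms with $q_\alpha=0$. Put $X=\sum_\alpha\sqrt{q_\alpha}\,|\phi_\alpha\rangle\langle\alpha|$, so that $XX^\dagger=\rho$. Let $R$ project onto the right singular vectors of $X$ with squared singular value at least $\theta^2/r$. Then

$$\operatorname{rank}R\le r/\theta^2,\qquad\|X(1-R)\|\le\theta/\sqrt r.$$

Sample $\alpha_1,\dots,\alpha_M$ independently from $q$. Let $Y$ have columns $\phi_{\alpha_l}$, and let $W$ have rows $M^{-1}q_{\alpha_l}^{-1/2}\langle\alpha_l|R$. Then $\mathbb E\,YW=XR$. By independence, in Frobenius norm,

$$\mathbb E\|YW-XR\|_F^2\le\mathbb E\|W\|_F^2=\frac{\operatorname{rank}R}M\le\theta^2 .$$

Fix a sample with $\|YW-XR\|_F+\|W\|_F\le2\theta$.

Let $Q$ project onto the left singular vectors of $Y$ with singular value at least one. Then $Q=YV$ with $\|V\|\le1$, and $\|(1-Q)Y\|\le1$. Decomposing $X=X(1-R)+(XR-YW)+YW$ gives

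$$\|P(1-Q)X\|_F\le\sqrt r\,\|X(1-R)\|+\|XR-YW\|_F+\|W\|_F\le3\theta .\qquad∎$$
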